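# Cooperative Exploration with Temporal Interference: A Sharp Threshold in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter has one run of $n$ steps in which to estimate the difference in steady state reward between two unknown Markov chains on the same $N$ states. Glynn, Johari and Rasouli showed that for fixed $N$ and $n\to\infty$, a design in which each chain steers the system toward states where the other needs samples has scaled variance $V^*$, the value of a convex program. This can be an arbitrarily small fraction of the variance $V_{\rm sb}$ of an optimally split switchback with long blocks. In applications, however, $N$ need not be small relative to $n$.

We determine when this gain can be realized, for rewards in $[0,1]$ and chains with mixing time at most a known $\tau$. We construct a design and estimator whose scaled mean squared error is at most $V^*+C\tau^3(N/n)^{1/60}$ for every such system. For fixed $\tau$, we show that $V^*$ is uniformly attainable if and only if $N=o(n)$. Beyond this threshold the whole gain is lost. Take any fixed system with irreducible aperiodic chains and positive asymptotic variances, and append $d$ irrelevant random bits to its state. Over all adaptive designs and all estimators, the local asymptotic minimax risk is exactly $V^*$ if $2^d/n\to0$, and exactly $V_{\rm sb}$ if $2^d/n\to\infty$. In the second regime the switchback is optimal, even though the system is Markov and fully observed.

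## 1 Introduction

Consider a delivery platform that has a few weeks to choose between two dispatch algorithms. It has only one marketplace, and the algorithm running now determines the courier positions that the next one inherits. The platform can run a *switchback*, which ignores the state and averages rewards over long blocks of time. It can also watch the state and choose between the algorithms adaptively. When is it worth watching the state?

Glynn, Johari and Rasouli [5] model the two algorithms as Markov chains on a common finite state space (Section 2). They characterize the smallest asymptotic variance $V^*$ of the maximum likelihood estimator over a class of regular designs. They also identify *cooperative exploration*: one chain can move the system to states where the other needs to be sampled. The gain over the switchback variance $V_{\rm sb}$ is unbounded (Appendix A).

Their analysis fixes the state space and lets the horizon grow. They leave open finite horizons, and systems whose state is not fully known. These are the cases that matter to a platform, since a state with twenty binary features already takes a million values.

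We show that the value of cooperative exploration has a sharp threshold, where the number of states $N$ passes the horizon $n$. Throughout, rewards lie in $[0,1]$ and each chain has mixing time at most $\tau$.

* **Below the threshold, the whole gain is attainable.** We give an estimator (Section 3) and an online design (Section 4) that use only $n$, $\tau$ and the state space. Their scaled mean squared error is at most $V^*+C\tau^3(N/n)^{1/60}$ (Theorem 3). The ratio $n/N$ may grow arbitrarily slowly. We assume no lower bound on stationary probabilities or variances, and no mixing for rules that combine the two chains.
* **The threshold is sharp.** For large $N$ and $n$, every experiment exceeds $V^*$ by a constant multiple of $\min\{1,N/n\}$ on some system with $\tau=1$ (Theorem 4).
* **Above the threshold, none of the gain is attainable.** Fix any system with positive asymptotic variances, and enlarge its state with irrelevant bits. This does not change $V^*$ or $V_{\rm sb}$. Yet the local asymptotic minimax risk is $V^*$ when $N/n\to0$ and $V_{\rm sb}$ when $N/n\to\infty$ (Theorem 7). The lower bound $V_{\rm sb}$ also holds with one continuous state variable, or with a bounded number of hidden bits (Corollary 8).

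The lower bounds, in Section 5, cover all adaptive designs and all estimators. We conclude in Section 6.

**Related work.** Switchbacks have been optimized under several models of carryover [1, 6, 7, 8], and estimation under Markovian interference is studied in [3]. After [5], the closest work is by Li et al. [10], who consider independent episodes. In a non-Markov model, they show that holding the action constant within each episode minimizes the efficiency bound. The hidden state part of Corollary 8 is a steady state counterpart of that result. In Markov models, they prove optimality of such designs within a restricted class or under constant conditional variances, and note that it fails in general. Theorem 7 shows that on a large state space, long blocks are optimal in the Markov model too, because the smaller efficiency bound cannot be attained.

Efficient policy evaluation under a given logging policy is studied in [9, 21]. The finite sample bound of [21] depends on the smallest visitation probability. Adaptive data collection on trees is analyzed in [12].

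Efficiency bounds are known to be unattainable in some large models [15, 17]. For independent data, Mou et al. [11] show that the risk changes regime, up to constant factors, when the sample size falls below the complexity of the model. Zeng et al. [22] show that with $N$ covariate levels and unknown propensities, root-$n$ estimation requires $N=O(\sqrt n\log n)$. In our problem the experimenter controls a single trajectory, and we find the exact constant on both sides of the threshold.

Several of our tools have precedents. The estimator matches two samples state by state, as second order estimators do [16]. The design combines quadratic Lyapunov scheduling [13, 19] with a variant of delayed Q-learning [18]. Virtual queues and Q-learning are also combined in [20], and concave objectives are learned in [2]. The lower bounds use random relabelings in the spirit of [14, 17].

## 2 Preliminaries

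We use the model of [5], with a quantitative mixing condition.

**Notation.** The letter $C$ denotes a universal constant that may change from line to line. We write ${\rm sp}(f)=\max f-\min f$, and $\nu f$ or $\langle\nu,f\rangle$ for the sum of $f$ against a measure $\nu$.

**Systems.** Let $S$ be a set of $N$ states. A *system* $M$ specifies, for each pair $z=(\ell,x)\in\{1,2\}\times S$, the joint law of the next state $Y\in S$ and the reward $R\in[0,1]$ when chain $\ell$ is run in state $x$. Chain $\ell$ has an irreducible transition matrix $P_\ell$, mean reward $r_\ell$, and stationary distribution $\pi_\ell$. We write $\pi(z)=\pi_\ell(x)$, and $f_\ell=f(\ell,\cdot)$ for a function $f$ of pairs.

**Mixing.** For an integer $\tau\ge1$, let $\mathcal M(N,\tau)$ be the set of systems on $S$ with
$$\max_{x,x'}\|P_\ell^\tau(x,\cdot)-P_\ell^\tau(x',\cdot)\|_{\rm TV}\le\tfrac12,\qquad \ell=1,2. \tag{1}$$
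Every system with aperiodic chains satisfies (1) for some $\tau$.

**Treatment effect.** Let $\alpha_\ell=\pi_\ell r_\ell$. The target is $\alpha=\alpha_2-\alpha_1$.

**Experiments.** At each time $t<n$, a *design* chooses $A_t\in\{1,2\}$ using the history and auxiliary randomness. It then observes $(X_{t+1},R_{t+1})$. Put $Z_t=(A_t,X_t)$. An *experiment* is a design together with an estimator $\hat\alpha$. Its risk ${\rm MSE}_n(M)$ is the maximum of $E(\hat\alpha-\alpha)^2$ over initial states.

**Poisson's equation.** The function $g_\ell=\sum_{i\ge0}(P_\ell^ir_\ell-\alpha_\ell)$ solves $(I-P_\ell)g_\ell=r_\ell-\alpha_\ell$, and ${\rm sp}(g_\ell)\le2\tau$ by (1). Given $z=(\ell,x)$, the variable
$$\Delta=R+g_\ell(Y)-g_\ell(x)-\alpha_\ell$$
has mean zero. Denote its variance by $\sigma^2(z)$, so that $\sigma^2(z)\le C\tau^2$. The asymptotic variance of chain $\ell$ is $\bar\sigma_\ell^2=\sum_x\pi_\ell(x)\sigma^2(\ell,x)$.

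**Cooperative variance.** Let $\mathcal K$ be the set of probability distributions $\kappa$ on pairs that satisfy
$$\kappa(1,y)+\kappa(2,y)=\sum_{\ell,x}\kappa(\ell,x)P_\ell(x,y),\qquad y\in S. \tag{2}$$
With the convention $0/0=0$, the convex program of [5] has value
$$V^*(M)=\inf_{\kappa\in\mathcal K}\sum_z\frac{\pi(z)^2\sigma^2(z)}{\kappa(z)}. \tag{3}$$
Since $\pi/2\in\mathcal K$ is positive, the infimum may be restricted to positive $\kappa$.

**Switchback variance.** A *switchback* runs the chains in predetermined blocks and reports the difference of their average rewards.

**Proposition 1.** *Fix $\tau$ and $q_1,q_2>0$ with $q_1+q_2=1$. A switchback with $o(\sqrt n)$ blocks that gives a fraction $q_\ell+o(1)$ of its time to chain $\ell$ satisfies*
$$n\,{\rm MSE}_n=\bar\sigma_1^2/q_1+\bar\sigma_2^2/q_2+o(1),$$
*uniformly in $N$ and $M\in\mathcal M(N,\tau)$. With two blocks of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, we have $n\,{\rm MSE}_n\le C\tau^2$ for all $n\ge2$.*

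The proof is in Appendix B. The best split has $q_\ell\propto\bar\sigma_\ell$, which gives
$$V_{\rm sb}(M)=(\bar\sigma_1+\bar\sigma_2)^2 .$$
Taking $\kappa_\ell=q_\ell\pi_\ell$ in (3) shows that $V^*\le V_{\rm sb}\le C\tau^2$.

## 3 Estimation with an On-Policy Correction

When $N$ is close to $n$, estimates of $\pi$ and $g$ converge arbitrarily slowly. A bias equal to the product of their errors, as in doubly robust estimation, would then be too large. We avoid it by ending the experiment with a short run of each chain, which supplies the weights $\pi$ by sampling.

The experiment has three phases. A *pilot phase* produces estimates $\hat g_1,\hat g_2$. For all later times, set
$$\delta_t=R_{t+1}+\hat g_{A_t}(X_{t+1})-\hat g_{A_t}(X_t).$$
Let $b(z)$ and $\tilde\sigma^2(z)$ be the mean and variance of $\delta_t$ given the pilot and $Z_t=z$. By stationarity, $\pi_\ell b_\ell=\alpha_\ell$, however poor $\hat g$ may be.

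In the *cooperative phase*, each step $t$ receives a weight $w_t\ge0$, chosen before its outcome is seen. The weights at any one pair sum to at most one. With sums over this phase, define
$$G(z)=\sum_{t:Z_t=z}w_t\delta_t,\qquad D(z)=1-\sum_{t:Z_t=z}w_t. \tag{4}$$
We call $D(z)$ the *debt* of $z$. It is the weight that the cooperative phase failed to supply.

The *final phase* runs each chain $\ell$ for a block $\mathcal T_\ell$ of $m$ steps. The estimator is
$$\hat\alpha=\sum_{\ell=1}^2\frac{(-1)^\ell}{m}\sum_{t\in\mathcal T_\ell}\big[G(Z_t)+D(Z_t)\delta_t\big]. \tag{5}$$

**Proposition 2.** *Let $\xi(z)=\sum_{t:Z_t=z}w_t(\delta_t-b(z))$. Then $\hat\alpha-\alpha=\mathcal E_1+\mathcal E_2$, where*
$$\mathcal E_1=\sum_{t\ \rm cooperative}(-1)^{A_t}\pi(Z_t)w_t\big(\delta_t-b(Z_t)\big)+\frac1m\sum_{t\ \rm final}(-1)^{A_t}D(Z_t)\big(\delta_t-b(Z_t)\big),$$
$$\mathcal E_2=\sum_\ell\frac{(-1)^\ell}m\sum_{t\in\mathcal T_\ell}\big[(b_\ell+\xi_\ell)(X_t)-\pi_\ell(b_\ell+\xi_\ell)\big].$$

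The proof is in Appendix B. The term $\mathcal E_1$ is a martingale whose coefficients contain the *true* stationary probabilities. The term $\mathcal E_2$ is the error in an ergodic average of a nearly constant function.

## 4 An Online Experimental Design: DebtETI

It remains to steer the system and choose weights so that $\mathcal E_1$ has variance close to $V^*/n$. The transition matrices have $N^2$ entries each, so we do not try to estimate the constraints (2). Our design, DebtETI, stores $O(N)$ numbers and never solves (3).

The pilot produces estimates $\mu$ of $\pi$ and $s$ of $\tilde\sigma^2$. During the cooperative phase, each pair accumulates debt at a constant rate, one unit in total. A visit to $z$ pays off a fixed fraction of its current debt, and this payment is the weight $w_t$. The design uses Q-learning to seek pairs where $s(z)D(z)^2$ is large. At random times it runs chain 1 briefly to restart the system. The pseudocode is in Appendix C.

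**Theorem 3.** *Let $n\ge2$. Given $S$, $n$ and $\tau$, DebtETI satisfies*
$$n\,{\rm MSE}_n(M)\le V^*(M)+C\tau^3\left(\frac Nn\right)^{1/60}\qquad\text{for every }M\in\mathcal M(N,\tau).$$

The proof is in Appendix D. Its key idea is that the variance of paying the outstanding debt in the final phase is a quadratic Lyapunov function. Up to small errors, its drift bounds the total variance by a time average of
$$\sum_z\sigma^2(z)\big[2\pi(z)\lambda(z)-\kappa(z)\lambda(z)^2\big],$$
where $\lambda$ is the rescaled debt and $\kappa\in\mathcal K$ is arbitrary. Each summand is at most $\pi(z)^2\sigma^2(z)/\kappa(z)$.

Two further points are needed. Truncating the learned value function lets us compete with $\kappa$ even when the corresponding rule mixes slowly. Learning errors are only ever averaged against fixed measures, so no factor $\log N$ arises.

## 5 Large State Spaces: A Characterization of Efficiency

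Proofs for this section are in Appendix E.

### 5.1 The Threshold

**Theorem 4.** *There are universal constants $c,C>0$ such that, if $\min\{N,n\}\ge C$, every experiment satisfies*
$$\sup_{M\in\mathcal M(N,1)}\big[n\,{\rm MSE}_n(M)-V^*(M)\big]\ge c\min\{1,N/n\}.$$

Theorems 3 and 4 immediately give the following.

**Corollary 5.** *Fix $\tau$ and a sequence $N_n$. There are experiments with*
$$\limsup_{n\to\infty}\ \sup_{M\in\mathcal M(N_n,\tau)}\big[n\,{\rm MSE}_n(M)-V^*(M)\big]\le0$$
*if and only if $N_n=o(n)$.*

### 5.2 Optimal Experiments on Both Sides of the Threshold

Theorem 4 concerns a worst case. We now identify the optimal variance near any given system. To vary the number of states and nothing else, we add irrelevant features to the state.

**Definition 6.** Given a system $M$ on $S$, let $M^d$ be the system on $S\times\{\pm1\}^d$ that appends $d$ fresh, independent fair bits to the state at each step. Let $\mathcal B(d,\varepsilon)$ be the set of systems on this space whose one-step law, from every pair, has a density in $[e^{-\varepsilon},e^\varepsilon]$ with respect to that of $M^d$. The *local minimax risk* is
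$$\mathcal R_n(d,\varepsilon)=\inf_{\text{experiments}}\ \sup_{M'\in\mathcal B(d,\varepsilon)}n\,{\rm MSE}_n(M').$$
The experiment may depend on $M$, $d$ and $\varepsilon$, and it observes the whole state.

**Theorem 7.** *Let $M$ have irreducible aperiodic chains with $\bar\sigma_1,\bar\sigma_2>0$. There is a function $\omega$, depending only on $M$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following hold for all small $\varepsilon>0$.*

*(a) For every $d$, every $M'\in\mathcal B(d,\varepsilon)$ has $V^*(M')\le V^*(M)+\omega(\varepsilon)$.*

*(b) If $2^{d_n}/n\to0$, then*
$$V^*(M)\le\liminf_n\mathcal R_n(d_n,\varepsilon)\le\limsup_n\mathcal R_n(d_n,\varepsilon)\le V^*(M)+\omega(\varepsilon).$$
*DebtETI achieves the upper bound.*

*(c) If $2^{d_n}/n\to\infty$, then*
$$V_{\rm sb}(M)\le\liminf_n\mathcal R_n(d_n,\varepsilon)\le\limsup_n\mathcal R_n(d_n,\varepsilon)\le V_{\rm sb}(M)+\omega(\varepsilon).$$
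*Any switchback with $o(\sqrt n)$ blocks and split $q_\ell\propto\bar\sigma_\ell(M)$ achieves the upper bound.*

By (a), the loss in (c) does not come from nearby systems with a larger value of (3). The convex program promises the same gain throughout the neighborhood, and no experiment can collect it. Part (b) with $d_n=0$ also shows that the variance in [5] is optimal among all designs and estimators.

The idea behind (c) is to hide a noisy shift register in the added bits. The register changes the behavior of the system only after one chain has run for $L$ consecutive steps. Its contents are scrambled by a key that depends on the other bits, and those bits almost never repeat. Information therefore arrives only during long runs of a single chain. Poisson's equation shows that choosing these runs adaptively gains nothing.

**Corollary 8.** *Let $M$ be as in Theorem 7 and $\varepsilon>0$. The lower bound $\liminf_n\mathcal R_n\ge V_{\rm sb}(M)$ also holds in each of these variants of Definition 6.*

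*(i) The added bits are unobserved, and $d$ is at least a constant depending only on $M$.*

*(ii) The added bits are replaced by one observed uniform variable on $[0,1]$, with no smoothness imposed on the densities.*

## 6 Conclusion

For chains with bounded rewards and bounded mixing time, the cooperative variance is attainable when the horizon is much larger than the number of states. When the state is enlarged until the states far outnumber the steps, a switchback is locally minimax. A uniform improvement on it must then use structure beyond the Markov property, such as knowledge that some features are exactly irrelevant.

Two quantitative questions remain. First, the exponent $1/60$ is not optimized, and our tuning constants are too conservative for practical use. For fixed $\tau$ and large $N\le n$, the worst case excess over $V^*$ has order between $N/n$ and $(N/n)^{1/60}$. Second, we have not determined the local minimax risk when $N/n$ tends to a positive constant.

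## A An Example: The Size of the Gap

The unbounded gain found in [5] already occurs with two states and $\tau=1$. Let $S=\{1,2\}$ and $0<p<1$. From either state, chain $\ell$ moves to state $\ell$ with probability $p$, and to the other state otherwise. Its reward is Bernoulli$(1/2)$ in state $\ell$, and equals $1/2$ in the other state.

Then $g_\ell=0$, $\sigma^2(\ell,\ell)=1/4$, and the other two variances vanish. Hence $V_{\rm sb}=p$. The choice $\kappa(1,1)=\kappa(2,2)=1/2$ is feasible and optimal in (3), so $V^*=p^2$. By Theorem 7, the local minimax risk rises from $p^2$ to $p$ as the number of irrelevant bits passes $\log_2n$.

## B Proofs: Sections 2 and 3

**Lemma 9.** *Let a chain satisfy (1), with stationary distribution $\nu$ and any initial state. For a function $f$, put $\Sigma=\sum_{t<m}(f(X_t)-\nu f)$. Then*
$$|E\Sigma|\le2\tau\,{\rm sp}(f),\qquad E\Sigma^2\le C\tau m\,{\rm Var}_\nu(f)+C\tau^2{\rm sp}(f)^2.$$

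**Proof.** The first bound follows from ${\rm sp}(P^if)\le2^{-\lfloor i/\tau\rfloor}{\rm sp}(f)$.

For the second, couple the chain to a stationary copy so that the meeting time $T$ satisfies $\Pr(T>i\tau)\le2^{-i}$. The two sums differ by at most $T\,{\rm sp}(f)$, and $ET^2\le C\tau^2$. The operator $f\mapsto P^if-\nu f$ has norm at most $2$ on $L^1(\nu)$ and at most $2\cdot2^{-\lfloor i/\tau\rfloor}$ on $L^\infty(\nu)$. By the Riesz–Thorin theorem, its norm on $L^2(\nu)$ is at most $2\cdot2^{-\lfloor i/\tau\rfloor/2}$. Summing the covariances of the stationary copy completes the proof. ∎

**Proof of Proposition 1.** Over a block of chain $\ell$, the sum of $R_{t+1}-\alpha_\ell$ differs from the sum of the martingale differences $\Delta_t$ by at most $2\tau$. Suppose there are $K$ blocks, and chain $\ell$ runs for $n_\ell$ steps in total. Then $\hat\alpha-\alpha$ is within $2\tau K\sum_\ell n_\ell^{-1}$ of a martingale with second moment
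$$\sum_\ell n_\ell^{-2}\,E\sum_{t:A_t=\ell}\sigma^2(Z_t).$$
This is at most $C\tau^2\sum_\ell n_\ell^{-1}$. By Lemma 9 it is also within $C\tau^3K\sum_\ell n_\ell^{-2}$ of $\sum_\ell\bar\sigma_\ell^2/n_\ell$. Both claims follow. ∎

**Proof of Proposition 2.** By (4), $G=(1-D)b+\xi$. The summand in (5) therefore equals $(b+\xi)(Z_t)+D(Z_t)(\delta_t-b(Z_t))$. Add and subtract $\pi_\ell(b_\ell+\xi_\ell)=\alpha_\ell+\pi_\ell\xi_\ell$. The first sum in $\mathcal E_1$ is $\sum_\ell(-1)^\ell\pi_\ell\xi_\ell$. ∎

## C Pseudocode for DebtETI

**Parameters.** Let $B=\lfloor(n/(\tau^5N))^{1/55}\rfloor$. If $B<\max\{64,\tau\}$, run the two-block switchback of Proposition 1 and stop. Otherwise set
$$h=\tau\lceil7\log_2B\rceil,\qquad H=hB^7,\qquad\gamma=1-1/H,\qquad k=H^2B^6,$$
$$m=\lfloor n/B\rfloor,\quad m_0=\lfloor m/h\rfloor,\quad\zeta=\sqrt{N/m_0},\quad J=\Big\lfloor\frac{n-7m}{H+h}\Big\rfloor,\quad n'=JH.$$

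**Pilot phase.** Do the following for $\ell=1,2$. Empty averages are zero.

1. Run chain $\ell$ for $m_0$ consecutive segments of $h$ steps. Let $\hat g_\ell(x)$ be the average total reward of the segments that start at $x$. Let $\hat\pi_\ell$ be the empirical distribution of the starting states. Set $\mu(\ell,x)=\hat\pi_\ell(x)+\zeta/N$.
2. Run $m_0$ more such segments. Let $s(\ell,x)$ be the variance of the empirical distribution of $R+\hat g_\ell(Y)$ over the first transitions of the segments that start at $x$.

**Cooperative phase.** Set $\beta(z)=B/(n'\mu(z))$. Initialize $D\equiv0$ and $Q\equiv3H$. At all times, write
$$v(x)=\max_\ell Q(\ell,x),\qquad\phi(z)=s(z)D(z)^2/h^2.$$
For episodes $j=1,\dots,J$:

3. Add $1/J$ to every $D(z)$. Set $c_j=2(1-j/J)$.
4. Run chain 1 for $h$ steps, with zero weights and no updates.
5. Take *greedy steps* as follows. After each one, end the episode with probability $1/H$, independently of everything else.
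   * Choose $A_t$ to maximize $Q(\cdot,X_t)$. Put $z=Z_t$ and observe the transition.
   * Record at $z$ the target $T_t=\phi(z)+c_j+\gamma v(X_{t+1})$.
   * Set $w_t=\beta(z)D(z)$, and subtract $w_t$ from $D(z)$.
   * The targets at $z$ form consecutive batches of sizes $k,4k,9k,\dots$. If a batch has just been completed, replace $Q(z)$ by the smaller of $Q(z)$ and the batch mean.

Cut this phase off if it reaches $n-6m$ steps.

**Final phase.**

6. Define $G$ and $D$ by (4). If there was no cutoff, this agrees with the running value of $D$. Run each chain for $m$ steps and return (5).

The three phases use at most $n$ steps. Any remaining steps are ignored.

## D Proofs: Section 4

Assume $B\ge\max\{64,\tau\}$ until the last paragraph of this appendix. Then $h\le\tau B$, so $n\ge h^5B^{50}N$. Substitution gives
$$n'\ge(1-8/B)n,\qquad2^{-h/\tau}\le B^{-7},\qquad\beta(z)\le\zeta\le B^{-7},\qquad H(kN/n')^{1/3}\le2B^{-3}. \tag{6}$$
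For the bound on $\beta$, note that $\beta\le BN/(n'\zeta)=B\zeta m_0/n'\le\zeta$. Since $0\le\hat g\le h$, we also have $s,\tilde\sigma^2\le h^2$.

**Lemma 10.** *The pilot estimates satisfy*
$$E\sum_z\Big(|\mu-\pi|+\frac{(\mu-\pi)^2}{\mu}\Big)\le CB^{-7},$$
$$E\big\langle\pi,\,|s-\tilde\sigma^2|+|\tilde\sigma^2-\sigma^2|\big\rangle+\sum_\ell E\big\langle\pi_\ell,(b_\ell-\alpha_\ell)^2\big\rangle\le Ch^2B^{-7}.$$

**Proof.** The starting states of the segments form a chain with kernel $P_\ell^h$, which satisfies (1) with mixing time one. Apply Lemma 9 to the indicator of each state and sum. Since $N\le m_0$, this gives $E\|\hat\pi_\ell-\pi_\ell\|_2^2\le C/m_0$. The same bound holds for $\mu_\ell$, because $\zeta^2/N=1/m_0$. The first claim follows from Cauchy–Schwarz, the bound $\mu\ge\zeta/N$, and (6).

Next, consider a statistic of a segment with values in $[0,a]$. Let $f(x)$ be its mean given that the segment starts at $x$, and $\hat f(x)$ its average over such segments. Then $m_0\hat\pi_\ell(x)(\hat f(x)-f(x))$ is a martingale sum with second moment at most $a^2m_0E\hat\pi_\ell(x)$. Hence
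$$E\,\pi_\ell|\hat f-f|\le E\,\hat\pi_\ell|\hat f-f|+aE\|\hat\pi_\ell-\pi_\ell\|_1\le Ca\zeta. \tag{7}$$
Apply (7) in step 2, conditionally on step 1, to $R+\hat g_\ell(Y)$ and to its square. This gives $E\langle\pi,|s-\tilde\sigma^2|\rangle\le Ch^2\zeta$.

The mean total reward of a segment is $\sum_{i<h}P_\ell^ir_\ell$. It is uniformly within $2\tau2^{-h/\tau}$ of $g_\ell+h\alpha_\ell$. So by (7), the error $e_\ell=\hat g_\ell-g_\ell-h\alpha_\ell$ satisfies $E\,\pi_\ell|e_\ell|\le ChB^{-7}$, and also $|e_\ell|\le Ch$. The remaining bounds follow from $\pi_\ell P_\ell=\pi_\ell$ and
$$|\tilde\sigma_\ell^2-\sigma_\ell^2|\le Ch\,P_\ell|e_\ell|,\qquad b_\ell-\alpha_\ell=(P_\ell-I)e_\ell.\qquad∎$$

In the next three lemmas, we let all $J$ episodes run without the cutoff. Sums over $t$ range over greedy steps, whose expected number is $n'$. A subscript $t$ denotes a value just before the updates at step $t$. A superscript $j$ denotes a value just after step 3 of episode $j$. Fix a positive $\kappa\in\mathcal K$, and put
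$$\kappa^\circ=\min\{\kappa,B\pi\}.$$

We first record three facts.

* In episode $j$ we have $0\le D\le j/J$, so $0\le\phi\le1$.
* For each $z$, the quantity $\phi(z)+c_j$ is nonincreasing in time. Indeed, step 3 raises $\phi(z)$ by at most $2/J$ and lowers $c_j$ by $2/J$.
* The functions $Q$ and $v$ are nonincreasing in time, and lie in $[Hc_j,3H]$ up to the end of episode $j$. The lower bound holds by induction, since every target until then is at least $c_j+\gamma Hc_j=Hc_j$.

**Lemma 11.** *For each episode $j$,*
$$E\,\pi_1v^j\ge H\big(c_j+E\langle\kappa^\circ,\phi^j\rangle-CB^{-3}\big).$$

**Proof.** *Step 1: an approximate Bellman inequality.* For $z=(\ell,x)$, define
$${\rm err}(z)=\sup_{i\ge1}\frac1{ki^2}\Big|\sum_{t\text{ in batch }i\text{ of }z}\big(v_t(X_{t+1})-P_\ell v_t(x)\big)\Big|,$$
including any unfinished batch. Each sum consists of at most $ki^2$ martingale differences bounded by $3H$. Thus $E\,{\rm err}(z)^2\le\sum_i9H^2/(ki^2)$, and so
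$$E\,{\rm err}(z)\le CB^{-3}\qquad\text{for every }z. \tag{8}$$

Either $Q^j(z)=3H$, or $Q^j(z)$ is the mean of an earlier batch. In both cases, the three facts give
$$Q^j(z)\ge\phi^j(z)+c_j+\gamma P_\ell v^j(x)-{\rm err}(z).$$
Put $f=v^j-Hc_j$. Then $0\le f\le3H$, and
$$f(x)\ge\phi^j(\ell,x)+\gamma P_\ell f(x)-{\rm err}(\ell,x)\qquad\text{for all }\ell,x. \tag{9}$$

*Step 2: $f$ is rarely much larger than $\pi_1f$.* By (9), $f\ge P_\ell f-3-{\rm err}_\ell$. Iterate this $h$ times, and use $P_\ell^hf\ge\pi_\ell f-3HB^{-7}=\pi_\ell f-3h$. We obtain
$$\pi_\ell f-f\le U_\ell,\qquad\text{where }U_\ell=6h+\sum_{i<h}P_\ell^i\,{\rm err}_\ell.$$
By (8), $EU_\ell(x)\le Ch$ for each $x$. Moreover,
$$\pi_\ell(f-\pi_\ell f)_+=\pi_\ell(\pi_\ell f-f)_+\le\pi_\ell U_\ell,\qquad \pi_\ell f-\pi_1f\le\pi_1U_\ell.$$
Hence $E\,\pi_\ell(f-\pi_1f)_+\le Ch$. Set $a=\pi_1f+hB^4$. Markov's inequality gives
$$E\,\pi_\ell\{f>a\}\le CB^{-4}. \tag{10}$$

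*Step 3: truncation.* Let $\bar f=\min\{f,a\}$. For all $\ell,x$,
$$\bar f(x)\ge\phi^j(\ell,x)\mathbf 1\{f(x)\le a\}+\gamma P_\ell\bar f(x)-{\rm err}(\ell,x).$$
This follows from (9) if $f(x)\le a$, and from $\bar f\le a$ otherwise. Sum it against $\kappa$. By (2), the sums of $\bar f(x)$ and $P_\ell\bar f(x)$ are equal, and they are at most $a$. Therefore
$$\langle\kappa,\phi^j\mathbf 1\{f\le a\}\rangle\le a/H+\langle\kappa,{\rm err}\rangle.$$
Since $\kappa^\circ\le\kappa$ and $\kappa^\circ\le B\pi$,
$$\langle\kappa^\circ,\phi^j\rangle\le\frac{\pi_1f}H+B^{-3}+\langle\kappa,{\rm err}\rangle+B\sum_\ell\pi_\ell\{f>a\}.$$
Take expectations and apply (8) and (10). ∎

**Lemma 12.** *We have*
$$\frac1{n'}E\sum_t\phi_t(Z_t)\ge\frac1J\sum_jE\langle\kappa^\circ,\phi^j\rangle-CB^{-3}.$$

**Proof.** Fix $z$. Let $Q_{(i)}$ be the value of $Q(z)$ during batch $i$, and let $i_*$ index the first batch that is not completed. A completed batch contributes at most $ki^2(Q_{(i)}-Q_{(i+1)})$ to $\sum_t(Q_t(Z_t)-T_t)$. Batch $i_*$ contributes at most $ki_*^2Q_{(i_*)}$. Since $Q_{(i)}$ is nonincreasing, the total contribution of $z$ is at most $3Hki_*^2$.

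If $z$ has $\Gamma(z)$ greedy visits, then $k(i_*-1)^3/3\le\Gamma(z)$. So $ki_*^2\le C(k+k^{1/3}\Gamma(z)^{2/3})$. Sum over $z$, and use Jensen's inequality and (6). Since $Q_t(Z_t)=v_t(X_t)$,
$$E\sum_t\big(v_t(X_t)-T_t\big)\le CH\big(kN+(kN)^{1/3}n'^{\,2/3}\big)\le Cn'B^{-3}.$$
Each episode has $H$ greedy steps on average, so this says
$$E\sum_t\phi_t(Z_t)+H\sum_jc_j\ge E\sum_t\big[v_t(X_t)-\gamma v_t(X_{t+1})\big]-Cn'B^{-3}. \tag{11}$$

On the right, replace $\gamma$ by the indicator that the episode continues after step $t$. This does not change the expectation. The sum over episode $j$ then telescopes to the value of $v^j$ at its first greedy state, minus terms of the form $v_t(X_{t+1})-v_{t+1}(X_{t+1})$. Over the whole phase these terms total at most $3HN$, because each $v(x)$ decreases by at most $3H$.

By step 4 and (6), the expected value of $v^j$ at the first greedy state is at least $E\pi_1v^j-3h$. Since $3HN+3hJ\le Cn'B^{-3}$, the right side of (11) is at least $\sum_jE\pi_1v^j-Cn'B^{-3}$. Apply Lemma 11 and divide by $n'=JH$. ∎

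**Lemma 13.** *With $D$ the debt at the end of the phase, let*
$$\Lambda=n'\sum_t\pi(Z_t)^2\tilde\sigma^2(Z_t)w_t^2+B\sum_z\pi(z)\tilde\sigma^2(z)D(z)^2.$$
*Then $E\Lambda\le V^*+Ch^2/B$.*

**Proof.** Consider the estimated versions of the two terms:
$$W=n'\sum_t\mu(Z_t)^2s(Z_t)w_t^2=\frac{B^2h^2}{n'}\sum_t\phi_t(Z_t),\qquad\Phi=B\sum_z\mu sD^2.$$
We follow $\Phi$ through time, starting from zero. Put $\lambda^j=BD^j\in[0,B]$. Step 3 of episode $j$ raises $\Phi$ by at most $(2/J)\sum_z\mu s\lambda^j$. A greedy step at $z$ lowers it by
$$B\mu s(2\beta-\beta^2)D_t^2=(2-\beta(z))\frac{B^2h^2}{n'}\phi_t(z).$$
At the end of the phase, therefore,
$$\Phi+(2-\zeta)W\le\frac2J\sum_j\sum_z\mu s\lambda^j. \tag{12}$$
In particular $W\le CBh^2$, so $\zeta W\le Ch^2/B$. Multiplying Lemma 12 by $B^2h^2$ gives
$$EW\ge\frac1J\sum_jE\sum_z\kappa^\circ s(\lambda^j)^2-Ch^2/B.$$
Subtract this from the expectation of (12):
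$$E(\Phi+W)\le\frac1J\sum_jE\sum_zs\big[2\mu\lambda^j-\kappa^\circ(\lambda^j)^2\big]+Ch^2/B.$$

Replacing $(\mu,s)$ by $(\pi,\sigma^2)$ changes each inner sum by at most
$$2Bh^2\|\mu-\pi\|_1+(2B+B^3)\langle\pi,|s-\sigma^2|\rangle.$$
By Lemma 10, this has expectation at most $Ch^2/B$. After the replacement, maximizing over $\lambda^j$ bounds the inner sum by
$$\sum_z\frac{\pi^2\sigma^2}{\kappa^\circ}\le\sum_z\frac{\pi^2\sigma^2}{\kappa}+\frac{\langle\pi,\sigma^2\rangle}B.$$
The constants do not depend on $\kappa$. Taking the infimum gives $E(\Phi+W)\le V^*+Ch^2/B$.

It remains to compare $\Lambda$ with $W+\Phi$. We have $n'\sum_{t:Z_t=z}w_t^2\le n'\beta(z)=B/\mu(z)$, and
$$\frac{|\pi^2\tilde\sigma^2-\mu^2s|}\mu\le h^2\Big[\frac{(\pi-\mu)^2}\mu+3|\pi-\mu|\Big]+\pi|\tilde\sigma^2-s|.$$
Also $|\pi\tilde\sigma^2-\mu s|\le h^2|\pi-\mu|+\pi|\tilde\sigma^2-s|$. Lemma 10 now gives $E|\Lambda-W-\Phi|\le Ch^2B^{-6}$. ∎

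**Proof of Theorem 3.** We first restore the cutoff. The total length of the $J$ episodes has mean at most $n-7m$ and variance at most $JH^2\le nH$. By Chebyshev's inequality, the cutoff has probability at most $nH/m^2\le B^{-2}$. It can only reduce the first term of $\Lambda$, and the second term is always at most $2Bh^2$. So Lemma 13 remains true with the cutoff.

By orthogonality of martingale differences and the first bound of Lemma 9,
$$E\mathcal E_1^2\le E\sum_t\pi(Z_t)^2\tilde\sigma^2(Z_t)w_t^2+\frac1mE\langle\pi,\tilde\sigma^2D^2\rangle+\frac{C\tau h^2}{m^2}.$$
Both $n/n'$ and $n/(Bm)$ are at most $1+C/B$, and $V^*\le Ch^2$. Hence $nE\mathcal E_1^2\le V^*+Ch^2/B$.

Next, $|b|$ and $|\xi|$ are at most $Ch$, and
$$E\xi(z)^2\le h^2E\sum_{t:Z_t=z}w_t^2\le h^2\zeta.$$
With Lemma 10, this gives $E\,{\rm Var}_{\pi_\ell}(b_\ell+\xi_\ell)\le Ch^2B^{-7}$. Apply Lemma 9 conditionally on the history at the start of $\mathcal T_\ell$. Since $\tau\le B$,
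$$nE\mathcal E_2^2\le C\tau h^2B^{-6}+Cn\tau^2h^2/m^2\le Ch^2B^{-5}.$$
Now use $(\mathcal E_1+\mathcal E_2)^2\le(1+1/B)\mathcal E_1^2+(1+B)\mathcal E_2^2$. We conclude that
$$n\,{\rm MSE}_n-V^*\le\frac{Ch^2}B\le C\tau^2B^{-11/12}\le C\tau^2\Big(\frac{\tau^5N}n\Big)^{1/60}\le C\tau^3\Big(\frac Nn\Big)^{1/60}.$$

Finally, suppose $B<\max\{64,\tau\}$. Then $\tau(N/n)^{1/60}\ge1/64$, and the claim follows from the bound $C\tau^2$ in Proposition 1. ∎

## E Proofs: Section 5

We use the van Trees inequality [4], with a squared cosine prior, in the following form. Let $\{p_\theta:|\theta|\le\rho\}$ be densities with respect to a probability measure. Suppose they are bounded away from zero and infinity and have bounded continuous derivatives in $\theta$. Suppose their Fisher information is at most $\mathcal I$. If $a(\theta)$ is continuously differentiable with $a'\ge a_0>0$, then every estimator satisfies
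$$\sup_{|\theta|\le\rho}E_\theta(\hat a-a(\theta))^2\ge\frac{a_0^2}{\mathcal I+10/\rho^2}. \tag{13}$$

In each application below, the likelihood ratio against $\theta=0$ is a finite product of positive factors that are affine in $\theta$, so these conditions hold. The Fisher information is the sum of the expected conditional informations of the successive observations. The design's own choices contribute nothing.

**Tilted systems.** Let $M$ be as in Theorem 7, and let $\lambda\ge0$ be a function of pairs. Put $\psi=(-1)^\ell\lambda(z)\Delta$. For small $\vartheta$, let $M_\vartheta$ have one-step density $1+\vartheta\psi$ with respect to $M$. Its stationary distributions $\pi^\vartheta$ are smooth in $\vartheta$. Taking the stationary expectation of $\Delta$ under each chain of $M_\vartheta$ gives
$$\alpha(M_\vartheta)-\alpha(M)=\vartheta\langle\pi^\vartheta,\lambda\sigma^2\rangle.$$
Therefore
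$$\frac{d}{d\vartheta}\alpha(M_\vartheta)=\langle\pi,\lambda\sigma^2\rangle+O(\vartheta). \tag{14}$$
One transition from $z$ carries Fisher information $\lambda(z)^2\sigma^2(z)(1+O(\vartheta))$.

**Proof of Theorem 7: part (a) and the upper bounds.** Let $M'\in\mathcal B(d,\varepsilon)$, and mark its quantities with primes. The implied constants below do not depend on $d$ or $M'$.

Fix a randomized rule $p(\ell\mid x)$ on $S$ that is either positive everywhere or always runs the same chain. Under $M$ it gives an irreducible aperiodic chain, with stationary distribution $\nu>0$. Choose $\tau_p$ so that its $\tau_p$-step laws from any two states are within $1/4$ in total variation. The same holds under $M^d$.

Under $M'$, these laws change by $O(\varepsilon)$. For small $\varepsilon$, the chain therefore satisfies (1) with $\tau_p$, and its stationary distribution $\nu'$ is within $O(\varepsilon)$ in total variation of that under $M^d$. Applying the stationarity equation once, with the density bounds, gives
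$$\nu'(x,u)=(1+O(\varepsilon))\,2^{-d}\nu(x)\qquad\text{for all }x\in S,\ u\in\{\pm1\}^d. \tag{15}$$
In particular, the systems in $\mathcal B(d,\varepsilon)$ satisfy (1) with a common $\tau$, and (15) holds for each $\pi'_\ell$.

Next, $(I-P'_\ell)(g'_\ell-g_\ell)=r'_\ell+P'_\ell g_\ell-g_\ell-\alpha'_\ell$, and the right side has span $O(\varepsilon)$. By (1), ${\rm sp}(g'_\ell-g_\ell)=O(\varepsilon)$. Hence $\sigma'^2(\ell,x,u)=\sigma^2(\ell,x)+O(\varepsilon)$ and $\bar\sigma_\ell'^2=\bar\sigma_\ell^2+O(\varepsilon)$. Proposition 1 now gives the upper bound in (c).

Given a positive $\kappa\in\mathcal K$, take $p(\ell\mid x)\propto\kappa(\ell,x)$. Then $\kappa'(\ell,x,u)=\nu'(x,u)p(\ell\mid x)$ is feasible for $M'$. By (15) it equals $(1+O(\varepsilon))2^{-d}\kappa(\ell,x)$, so its objective value is within $O(\varepsilon)$ of that of $\kappa$. Taking $\kappa$ nearly optimal proves (a). Part (a) and Theorem 3 give the upper bound in (b). ∎

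**Proof of Theorem 7: the lower bound in (b).** For $\lambda\ge0$, put
$$a(\lambda)=\langle\pi,\lambda\sigma^2\rangle,\qquad I(\lambda)=\max_{\kappa\in\mathcal K}\langle\kappa,\lambda^2\sigma^2\rangle.$$
The function $\sum_z\sigma^2(2\pi\lambda-\kappa\lambda^2)$ is concave in $\lambda$ and linear in $\kappa$, and $\mathcal K$ is compact and convex. The minimax theorem gives
$$V^*=\inf_{\kappa\in\mathcal K}\sup_{\lambda\ge0}\sum_z\sigma^2(2\pi\lambda-\kappa\lambda^2)=\sup_{\lambda\ge0}\big[2a(\lambda)-I(\lambda)\big].$$

Fix $\lambda$ with $a(\lambda)>0$. Consider the systems $M_\vartheta$ with $|\vartheta|\le n^{-1/4}$, with independent fair bits appended. For large $n$ they lie in $\mathcal B(d_n,\varepsilon)$.

Under any design, the expected frequencies of the pairs $(\ell,x)$ satisfy (2) up to $O(n^{-1/4})$. By compactness, they are within $o(1)$ of $\mathcal K$, uniformly over designs. The Fisher information is therefore at most $n(I(\lambda)+o(1))$. By (13) and (14),
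$$\liminf_n\mathcal R_n\ge a(\lambda)^2/I(\lambda)\ge2a(\lambda)-I(\lambda).$$
Take the supremum over $\lambda$. ∎

**Proof of Theorem 7: the lower bound in (c).** Use the tilt with $\lambda(\ell,x)=1/\bar\sigma_\ell$. The derivative in (14) is then $\bar\sigma_1+\bar\sigma_2+O(\vartheta)$. Put $f(\ell,x)=\sigma^2(\ell,x)/\bar\sigma_\ell^2$. Since $\pi_\ell f_\ell=1$, there is a function $F_\ell$ with
$$f_\ell-1=F_\ell-P_\ell F_\ell. \tag{16}$$
Fix an integer $L\ge\max\{1,{\rm sp}(F_1),{\rm sp}(F_2)\}$ and a small constant $q>0$. Let $|\theta|\le n^{-1/4}$, and write $d=d_n$.

*Step 1: the systems.* A *register* is an array of signs $\eta(\ell,i)$, for $\ell=1,2$ and $1\le i\le L$. When chain $\ell$ is run from $(x,\eta)$, generate the following independently:

* $(Y,R)$, with density $1+q\,\eta(\ell,L)\psi$ with respect to its law under $M$;
* the new sign $\eta'(\ell,1)$, with mean $\theta$;
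* the new signs $\eta'(\ell,i)$ for $2\le i\le L$, with means $q\,\eta(\ell,i-1)$;
* the new signs $\eta'(3-\ell,i)$, with mean zero;
* a new *address* $u'$, uniform on $\{\pm1\}^{d-2L}$.

A *key* is a map $\chi$ from addresses to registers. The $d$ added bits of the state are $(u,\eta\odot\chi(u))$, where $\odot$ is the coordinatewise product. For a fixed key, these bits determine $\eta$. We therefore obtain a Markov system $M_{\theta,\chi}$ on $S\times\{\pm1\}^d$.

Its density with respect to $M^d$ is a product of $L+1$ factors, each $1+O(q)$ for large $n$. Choose $q$ so that all these systems lie in $\mathcal B(d,\varepsilon)$. Draw the key and the initial bits uniformly at random, and fix $X_0\in S$. The risk averaged in this way is at most the worst case risk.

*Step 2: removing the key.* Let $\mathcal C$ be the set of times $0\le t\le n$ whose address occurs more than once. The addresses are independent and uniform whatever the design does, so
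$$E|\mathcal C|\le n(n+1)2^{2L-d}=o(n). \tag{17}$$
Reveal to the experimenter, in advance, all the addresses and the key at every repeated address. This can only help.

At a time $t\in\mathcal C$, the experimenter now sees $\eta_t$. At a time $t\notin\mathcal C$, the value $\chi(u_t)$ is uniform and is used only once. Thus $\eta_t\odot\chi(u_t)$ is uniform and independent of $\eta_t$ and of everything else generated so far. It is merely auxiliary randomness.

It therefore suffices to consider the reduced problem in which $\mathcal C$ is known, $X_t\in S$ and $R_t$ are observed, and $\eta_t$ is observed exactly when $t\in\mathcal C$.

*Step 3: the conditional law of the register.* We claim that, given the observed history at time $t$, the coordinates of $\eta_t$ are independent. Moreover, the mean of $\eta_t(\ell,i)$ is $\theta q^{i-1}$ if
$$t\ge i,\qquad A_{t-i}=\dots=A_{t-1}=\ell,\qquad\{t-i+1,\dots,t\}\cap\mathcal C=\emptyset.$$
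Otherwise the mean is a function of the history that does not involve $\theta$.

The claim holds at $t=0$. Assume it at time $t$. The choice of $A_t$ does not change the conditional law. The outcome $(X_{t+1},R_{t+1})$ and the coordinates of $\eta_{t+1}$ are generated from disjoint sets of coordinates of $\eta_t$. They are therefore independent given the history, and observing the outcome does not change the law of $\eta_{t+1}$. Its means follow the recursion in Step 1. If $t+1\in\mathcal C$, they are replaced by the observed signs. This proves the claim.

Call a time $t<n$ *live* if
$$t\ge L,\qquad A_{t-L}=\dots=A_t,\qquad\{t-L+1,\dots,t\}\cap\mathcal C=\emptyset.$$
At a live time, $(X_{t+1},R_{t+1})$ is conditionally distributed as a transition of $M_{\theta q^L}$. At other times, its conditional law does not involve $\theta$.

Apply this with a constant action and $\mathcal C=\emptyset$. It shows that each chain of $M_{\theta,\chi}$ has the same long-run reward as in $M_{\theta q^L}$. So the treatment effect does not depend on the key, and by (14) its derivative in $\theta$ is
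$$q^L(\bar\sigma_1+\bar\sigma_2)+o(1). \tag{18}$$

*Step 4: the information.* An observed register has at most $L$ coordinates whose conditional laws involve $\theta$, and each carries information at most $2$. The total Fisher information is therefore at most
$$q^{2L}(1+o(1))\,E\sum_{t\ \rm live}f(Z_t)+2L\,E|\mathcal C|. \tag{19}$$

Divide the live times into maximal intervals. The action is constant on each. If an interval starts at $t$, then $t=L$, or $A_{t-L-1}\ne A_{t-L}$, or $t-L\in\mathcal C$. In each case, none of the times $t-L,\dots,t-1$ is live. Consequently,
$$\#\{\text{live times}\}+L\cdot\#\{\text{intervals}\}\le n.$$

Whether $t$ is live is known before the transition at $t$. At a live time, the conditional law of $X_{t+1}$ is within $O(n^{-1/4})$ of $P_{A_t}(X_t,\cdot)$. So (16) gives
$$E\sum_{t\ \rm live}f(Z_t)=E\sum_{t\ \rm live}\big[1+F_{A_t}(X_t)-F_{A_t}(X_{t+1})\big]+O(n^{3/4}).$$
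On each interval, the terms involving $F$ telescope to at most $L$. The right side is thus at most $n+O(n^{3/4})$.

By (17) and (19), the information is at most $q^{2L}n(1+o(1))$, uniformly over designs. Now (13), with $\rho=n^{-1/4}$, and (18) give $\liminf_n\mathcal R_n\ge(\bar\sigma_1+\bar\sigma_2)^2$. ∎

**Proof of Corollary 8.** For (i), take $d\ge2L$ and any fixed key. This is the reduced problem with $\mathcal C=\emptyset$, so Steps 3 and 4 apply. For (ii), use the first $d_n=\lceil2\log_2n\rceil$ binary digits of the uniform variable as the added bits. Leave the other digits independent and fair, so that they are auxiliary randomness. The preceding proof applies. ∎

**Proof of Theorem 4.** Let $N'=\lfloor(N-1)/4\rfloor$ and $p=\min\{1,N'/n\}/400$. Designate $4N'$ states as *active*, and write them as $(i,u,y)$, with type $i\in\{1,2\}$, address $u\in\{1,\dots,N'\}$ and sign $y$. The other states are *idle*. Given a key $\chi:\{1,\dots,N'\}\to\{\pm1\}$, the *label* of an active state is $\eta=y\chi(u)$. Let $|\theta|\le0.01$.

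From any state, chain $\ell$ moves to a uniform idle state with probability $1-p$. Otherwise it moves to an active state with uniform type and address. The new label has mean $\theta$ if the new type is $\ell$, and mean zero otherwise.

The reward is independent of the next state. It is Bernoulli$(1/2+(-1)^\ell\eta/4)$ if the current state is active of type $\ell$, and equals $1/2$ otherwise. This system lies in $\mathcal M(N,1)$, and $\alpha=p\theta/4$.

*The value of (3).* Here $g_\ell=r_\ell-\alpha_\ell$, so
$$\sigma^2(\ell,x)\le\tfrac3{16}\mathbf 1\{x\text{ has type }\ell\}+\tfrac p{32}.$$
Consider the rule that tosses a fair coin at idle states, and runs chain $i$ with probability $0.9$ at states of type $i$. Let $\kappa$ be its stationary law on pairs. The ratio $\pi(\ell,x)/\kappa(\ell,x)$ equals $2$ at idle states. It is at most $1.14$ at states of type $\ell$, and at most $11$ at the other active states. Hence
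$$V^*\le1.14\cdot\frac{3p}{16}+2(2+11p)\frac p{32}\le0.35p.$$

*The risk.* Start at an idle state and draw the key uniformly. Reveal in advance which times are active, their addresses, and the key at repeated addresses. Do not reveal the types in advance. As in Step 2 above, the problem reduces to one in which labels are observed only on the set $\mathcal C$ of active times with a repeated address. Each observed label carries information at most $2$, and $E|\mathcal C|\le n^2p^2/N'\le np/400$.

At an active time $t\notin\mathcal C$, the conditional law of the reward involves $\theta$ only if the type equals $A_{t-1}$. The expected number of such times is at most $np/2$. Each contributes at most the information in a Bernoulli$(1/2\pm\theta/4)$ variable, which is below $0.26$. The total information is therefore at most $0.135np$.

If $\min\{N,n\}$ is large enough that $np\ge2\cdot10^7$, then (13) gives
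$$\sup_{\theta,\chi}\ n\,{\rm MSE}_n\ge\frac{np^2/16}{0.135np+10^5}\ge0.44p.$$
The excess over $V^*$ is at least $0.09p$, which proves the theorem. ∎
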